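# Limits of trend estimation for point-process time series

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines when the working-likelihood trend estimator of Gervini and Kopischke (2026) can be improved. The data are $n$ log-Gaussian Cox processes on $[0,1]^D$ with a periodic trend. The unknown latent autocovariances are $O(k^{-\alpha})$, with $0<\alpha<1/2$. The latent field has no long memory at the frequencies of the trend, and it has mean-square Hölder exponent $s\le 1$ in space. Least squares would converge at rate $n^{-1/2}$ if the log-intensities were observed.

We prove that for the point patterns the minimax rate is $n^{-\alpha}$ whenever $s\le \alpha D/\{4(1-\alpha)\}$, and that the working likelihood attains it. The lower bound holds even for fields whose log-intensities would reveal the trend with exponentially small error. When the long memory alternates in sign from cycle to cycle, the threshold is exact: for every larger $s$ we construct an estimator that is faster by a power of $n$. For fields that are constant in space we recover the rate $n^{-1/2}$.

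## 1 Introduction

Strong dependence need not be an obstacle to estimating a periodic trend. For a numerical time series, what matters is the noise spectrum near the frequencies of the trend, and power at other frequencies can be filtered out (Grenander, 1954; Yajima, 1991). For example, if high years tend to alternate with low years, averaging over consecutive years removes most of that effect.

Gervini and Kopischke (2026) studied periodic trends for time series of log-Gaussian Cox processes. They observed that differencing has no direct counterpart for sets of points. To avoid modelling the latent autocovariances, they maximized a Poisson working likelihood. They proved consistency when the autocovariances tend to zero, and root-$n$ normality when the latent fields are independent ($m$-dependent, in their revised version). This leaves open whether some other procedure could do for point patterns what linear filters do for numbers, while the autocovariances remain unknown.

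For scalar counts, the working-likelihood approach was studied under weak dependence by Davis et al. (2000) and Davis and Wu (2009). Nonlinear transformations are known to move long memory to new frequencies (Rosenblatt, 1981). The closest limit theory is that of Ivanov et al. (2013), for weighted functions of Gaussian series with singular spectra. For functions of Hermite rank one, such as the exponential, their central limit theorem assumes $\alpha>1/2$. These results describe particular statistics and give no bounds valid for all estimators. The efficiency bound of Lin and Kang (2024) concerns semiparametric spatial intensity models, and is attained in the Poisson case.

We show that, for $\alpha<1/2$ and spatially rough fields, no substitute for filtering exists and the working likelihood has the best possible rate. The reason is that fine spatial detail in the latent field cannot be seen in the points, but it changes the total intensity through its square. Squaring turns an oscillation of period $2r$ into one of period $r$, which can pass for a trend. Poisson sampling alone does not cause this loss, since the rate $n^{-1/2}$ is attainable for spatially constant fields.

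The exponent $4s/(4s+D)$ behind our threshold is familiar from the estimation of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). From that literature we borrow random fine-scale perturbations and quadratic bias corrections. Wang et al. (2008) used a rough mean to imitate a variance, and Mastrilli (2025) obtained minimax bounds from $\chi^2$ comparisons of Cox and Poisson processes. The main new step here is to show that a non-Gaussian factor, built from band-limited Gaussian sequences, can absorb a deterministic shift of the same order as its own fluctuations.

Section 2 collects background facts and Section 3 describes the models. Section 4 defines the estimators and Section 5 states the results. All proofs are in the Supplementary Material that follows.

## 2 Background on Poisson and Gaussian processes

If $X$ is a Poisson process with intensity $\lambda$, then $\sum_{u\in X}g(u)$ has mean $\int g\lambda$ and variance $\int g^2\lambda$. If $\mathcal R$ and $\mathcal R'$ are the likelihood ratios of the intensities $f\lambda$ and $f'\lambda$ with respect to $\lambda$, then

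$$E(\mathcal R\mathcal R')=\exp\int (f-1)(f'-1)\lambda. \tag{1}$$

For $Y\sim N(0,v)$ we use the Hermite expansion $e^{kY-k^2v/2}=\sum_{p\ge0}k^p\mathsf H_p(Y)$, where $\mathsf H_0=1$, $\mathsf H_1(Y)=Y$ and $\mathsf H_2(Y)=(Y^2-v)/2$. For centered jointly Gaussian $Y$ and $Y'$, terms of different orders are orthogonal, and

$$E\{\mathsf H_p(Y)\mathsf H_p(Y')\}=\operatorname{cov}(Y,Y')^p/p!. \tag{2}$$

We also use Gaussian integration by parts, $E\{Z_kF(Z)\}=\sum_i\operatorname{cov}(Z_k,Z_i)E\{\partial_iF(Z)\}$, for a centered Gaussian vector $Z$.

## 3 Trend and seasonality models

Let $R=[0,1]^D$. Given the functions $\Lambda_t$, the observations $X_1,\dots,X_n$ are independent Poisson processes on $R$ with intensities

$$\Lambda_t(u)=\lambda_t(u)e^{Y_t(u)-v(u)/2},\qquad \log\lambda_t(u)=\theta_{j(t)}^T\beta(u)+\eta^Tb(t). \tag{3}$$

Here $Y_t(u)$ is a centered Gaussian field, continuous in $u$ and stationary in $t$. Its variance is $v(u)$, and $\gamma_k(u,u')=\operatorname{cov}\{Y_t(u),Y_{t+k}(u')\}$. The season $j(t)$ is $t$ modulo $d$. The trend basis $b(t)\in\mathbb R^q$ has period $r$, a multiple of $d$. The basis $\beta$ is continuous and its span contains the constants, as is the case for B-splines. This is the model of Gervini and Kopischke (2026), with $\theta_j$ standing for their $\theta^*_{0j}$.

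Write $\log\lambda_t(u)=\vartheta^Tx_t(u)$, where $\vartheta=(\theta_1,\dots,\theta_d,\eta)$ ranges over a fixed closed ball of positive radius. We assume identifiability: $\vartheta^Tx_t(u)\equiv0$ only if $\vartheta=0$.

Fix $0<\alpha<1/2$, $0\le s\le1$ and $M>0$. We consider the following assumptions.

**B1** $\|\gamma_k\|_\infty\le M(1+k)^{-\alpha}$ for $k\ge0$.

**B2** $\operatorname{var}\{\sum_{i=1}^NY_{ri}(u)\}\le MN$ for all $N$ and $u$.

**B3** $E\{Y_t(u)-Y_t(u')\}^2\le M|u-u'|^{2s}$ for $u\ne u'$.

**B4** $\|\gamma_k+\gamma_{k+r}\|_\infty\le M(1+k)^{-1-\alpha}$ for $k\ge0$.

**B5** The variance $v$ is constant, and for each $u$ the spectral measure of $\{Y_t(u)\}$ is supported on $\{x:|\cos(rx/2)|\le1/2\}$.

Assumption B1 quantifies the decay condition under which Gervini and Kopischke prove consistency. Assumption B2 excludes long memory at the trend frequencies $2\pi k/r$. Assumption B3 imposes no smoothness when $s=0$. Assumption B4 says that the long memory alternates between cycles, as it does for $\gamma_k=(1+k^2)^{-\alpha/2}\cos(\pi k/r)\gamma_0$. Assumption B5 removes all power near the trend frequencies.

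Let $\mathcal M\supset\mathcal M_{\rm alt}\supset\mathcal M_{\rm gap}$ be the classes of models satisfying B1–B3, B1–B4 and B1–B5, respectively. The constants $c,C>0$ depend only on the quantities fixed in this section. All $O_P$ statements are uniform over the class under discussion.

## 4 Estimation of the trend

The working-likelihood estimator $\hat\vartheta$, with trend component $\hat\eta$, maximizes

$$\frac1n\sum_{t=1}^n\Big\{\sum_{u\in X_t}\vartheta^Tx_t(u)-\int_Re^{\vartheta^Tx_t(u)}du\Big\}. \tag{4}$$

Estimators are set to zero whenever their definitions fail.

Our two alternatives produce statistics $T_1,\dots,T_r$ satisfying

$$T_a=\eta^Tb(a)+\mu_{j(a)}+O_P(\delta_n) \tag{5}$$

for some intercepts $\mu_1,\dots,\mu_d$. We then regress $T_a$ on $b(a)$ and the season indicators. By identifiability this fixed design has full rank, so the resulting estimator of $\eta$ has error $O_P(\delta_n)$.

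**A quadratic correction.** Compute $\hat\lambda_t$ by applying (4) to the first $n_0=2r\lfloor n/(4r)\rfloor$ observations. Choose positive integers $K$ and $L=o(n)$, and put $B=\lfloor n/(8rL)\rfloor$ and $N=2LB$. Divide $R$ into $K^D$ equal cubes $Q$. Divide $\{0,\dots,N-1\}$ into consecutive blocks $I_1,I_1',\dots,I_B,I_B'$ of length $L$. For $a=1,\dots,2r$, put $t_i=n_0+a+2ri$ and

$$Z_{I,Q}=\frac{K^D}{L}\sum_{i\in I}\ \sum_{u\in X_{t_i}\cap Q}\frac1{\hat\lambda_a(u)}-1,$$

$$\tilde T_a=\int_R\log\hat\lambda_a+\frac1{2BK^D}\sum_{l,Q}\big(Z_{I_l,Q}+Z_{I_l',Q}-Z_{I_l,Q}Z_{I_l',Q}\big).$$

The estimator $\hat\eta_{\rm quad}$ is obtained from $T_a=(\tilde T_a+\tilde T_{a+r})/2$.

**Extrapolation of factorial moments.** Choose an integer $m$ with $(m+1)\alpha>1$. Let $A_{ak}$ be the average of the falling factorials $(\#X_{a+ri})_k$ over $0\le i<\lfloor n/r\rfloor$. The estimator $\hat\eta_{\rm fac}$ is obtained from

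$$T_a=\sum_{k=1}^m(-1)^{k-1}\binom mk\frac{\log A_{ak}}k.$$

Extrapolating integer moments to order zero is the idea of the replica method (Edwards and Anderson, 1975). Only finitely many moments are needed here.

## 5 Asymptotics

We begin with the worst-case rate of the working likelihood.

**Theorem 1.** *(i) Over $\mathcal M$, $\hat\vartheta-\vartheta=O_P(n^{-\alpha})$.*

*(ii) For every large $n$ there is a model in $\mathcal M_{\rm gap}$, with $Y_t$ constant in $u$, under which $P(|\hat\eta-\eta|\ge cn^{-\alpha})\ge c$.*

The main result applies to all estimators. Let

$$\kappa=\frac{4s}{4s+D}.$$

**Theorem 2.** *For every large $n$,*

$$\inf_{\tilde\eta}\ \sup_{\mathcal M_{\rm gap}}P\big\{|\tilde\eta-\eta|\ge c\,n^{-\max(\alpha,\kappa)}\big\}\ge\frac13,$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

For comparison, suppose that $\log\Lambda_t(u)$ were observed at a single site $u$. Take $N=\lfloor n/r\rfloor-1$ and

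$$T_a=2^{-N}\sum_{i=0}^N\binom Ni\log\Lambda_{a+ri}(u).$$

This filter has gain $|\cos(rx/2)|^N$, so on $\mathcal M_{\rm gap}$ it satisfies (5) with $\delta_n=2^{-n/r}$. Thus the same class permits exponential accuracy from intensities and only polynomial accuracy from points.

The next result shows that the change of regime at $\kappa=\alpha$ is real.

**Theorem 3.** *Suppose $\kappa>\alpha$, and fix $0<x<\min\{1/3,\,2(1-\alpha/\kappa)\}$. Take $L=\lceil n^{1-x}\rceil$ and $K=\lceil(nL)^{1/(4s+D)}\rceil$. Then, over $\mathcal M_{\rm alt}$, $\hat\eta_{\rm quad}-\eta=O_P(n^{-\alpha'})$, where*

$$\alpha'=\min\Big\{\kappa\Big(1-\frac x2\Big),\ \alpha+x\Big(\frac12-\alpha\Big),\ \frac{3\alpha}2(1-x)\Big\}>\alpha.$$

Combining Theorems 1–3 gives the following criterion.

**Corollary 4.** *Let $s^*=\alpha D/\{4(1-\alpha)\}$. If $s\le s^*$, the minimax rate for $\eta$ is $n^{-\alpha}$ on each of $\mathcal M$, $\mathcal M_{\rm alt}$ and $\mathcal M_{\rm gap}$, and $\hat\eta$ attains it. On $\mathcal M_{\rm alt}$ and on $\mathcal M_{\rm gap}$, $\hat\eta$ is minimax rate optimal if and only if $s\le s^*$.*

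Finally, the obstruction disappears for fields without spatial variation.

**Theorem 5.** *Over the models in $\mathcal M$ for which $Y_t$ is constant in $u$, $\hat\eta_{\rm fac}-\eta=O_P(n^{-1/2})$.*

These are worst-case statements, and the least favourable fields depend on $n$. The tuning of the new estimators uses $\alpha$ and, for $\hat\eta_{\rm quad}$, also $s$. For $s>s^*$ we do not determine the exact minimax rate, nor whether Theorem 3 holds without B4.

## Supplementary Material

### S1 A family of latent fields

Fix a smooth even probability density $f$, supported on $[-1,1]$ and positive on $(-1,1)$. Let $\rho$ be its characteristic function and put $\rho_L(i)=\rho(i/L)$. A *sequence of scale $L$* is a centered stationary Gaussian sequence in $\mathbb R^2$ whose two coordinates are independent, each with autocovariance $\rho_L$.

For $a=1,\dots,r$ and $i\in\mathbb Z$, consider a finite sum

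$$Y_{a+ri}(u)=(-1)^i\sum_l\sigma_l\langle\zeta_l(u),W_{al}(i)\rangle. \tag{6}$$

The $\zeta_l(u)$ are continuous deterministic unit vectors, and the $W_{al}$ are independent sequences of scales $L_l\in[1,n]$.

**Lemma 6.** *The field (6) is stationary in $t$, with constant variance $v=\sum_l\sigma_l^2$. It satisfies B1, B2, B4 and B5 if $vn^\alpha$ is small enough. It satisfies B3 if the $\zeta_l$ are $CK$-Lipschitz and $vK^{2s}$ is small enough.*

*Proof.* The covariance vanishes at lags not divisible by $r$, and

$$\gamma_{ri}(u,u')=(-1)^i\sum_l\sigma_l^2\rho_{L_l}(i)\langle\zeta_l(u),\zeta_l(u')\rangle.$$

Since $\rho$ is a Schwartz function and $1+i/L\ge(1+i)/L$, for $i\ge0$ we have

$$|\rho_L(i)|\le CL^\alpha(1+i)^{-\alpha},\qquad|\rho_L(i+1)-\rho_L(i)|\le CL^\alpha(1+i)^{-1-\alpha}.$$

These bounds give B1 and B4.

The spectrum of $\{Y_{ri}(u)\}_i$ lies within distance $1$ of $\pi$, modulo $2\pi$. Its spectral measure is the image of that of $\{Y_t(u)\}_t$ under $x\mapsto rx$. As $\sin(1/2)<1/2$, B5 follows. The variance in B2 is then at most $v\sup\sin^{-2}(rx/2)\le4v/3$, the supremum being over the spectrum.

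Finally, the left side of B3 is at most $Cv\min(1,K|u-u'|)^2\le CvK^{2s}|u-u'|^{2s}$. ∎

### S2 Proof of Theorem 1

(i) Put $U_t=e^{Y_t-v/2}-1$. Let $\bar U_a$ be its average over the $n_a$ times $t\le n$ congruent to $a$ modulo $r$. Apply B2 to the first Hermite term, and (2) with B1 to the others. This gives

$$\sup_uE\bar U_a(u)^2\le \frac Cn+\frac Cn\sum_{k<n}(1+k)^{-2\alpha}\le Cn^{-2\alpha}.$$

The gradient $\psi_n$ of (4) at the true parameter has expected conditional variance $O(1/n)$ given the intensities. Hence

$$\psi_n=\sum_{a=1}^r\frac{n_a}n\int x_a\lambda_a\bar U_a+O_P(n^{-1/2})=O_P(n^{-\alpha}). \tag{7}$$

The negative Hessian $J_n=\sum_a(n_a/n)\int x_ax_a^T\lambda_a$ is deterministic. For $n\ge r$ it is uniformly positive definite and Lipschitz on bounded parameter sets. So a step $h$ with $|h|\le1$ increases (4) by at most $\psi_n^Th-c|h|^2$. By concavity, when $|\psi_n|<c$ the maximizer exists and lies within $|\psi_n|/c$ of $\vartheta$. This proves (i). Taylor expansion also gives

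$$\hat\vartheta-\vartheta=J_n^{-1}\psi_n+O_P(n^{-2\alpha}). \tag{8}$$

(ii) Take one term in (6), with constant $\zeta$, scale $n$, and $\sigma^2=\varepsilon=c_1n^{-\alpha}$ for small $c_1$. Write $w_a=\langle\zeta,W_a\rangle$. By (2) and B2,

$$\bar U_a=\frac\varepsilon2\big(\overline{w_a^2}-1\big)+o_P(\varepsilon).$$

The variables $\overline{w_a^2}$ are independent. Their variances are at least $2\cos^2(1)$, because $\rho\ge\cos 1$ on $[-1,1]$.

By (7) and (8), $\hat\eta-\eta=\sum_ae_a\bar U_a+o_P(\varepsilon)$, where $e_a$ is the $\eta$-block of $J_n^{-1}(n_a/n)\int x_a\lambda_a$. The $\eta$-block of $x_a$ is $b(a)$, so $\sum_ae_ab(a)^T$ is the identity matrix. Thus $\max_a|e_a|\ge c$, and some coordinate of $\sum_ae_a(\overline{w_a^2}-1)$ has variance at least $c$.

The fourth moment of a centered Gaussian quadratic form is at most 15 times its squared variance. The Paley–Zygmund inequality completes the proof. ∎

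### S3 Proof of Theorem 2

We choose the directions $\zeta_l(u)$ in (6) at random, with rapid variation in $u$. Averaging over a direction produces the even function

$$\Phi(w)=\log\frac1{2\pi}\int_0^{2\pi}e^{w_1\cos\phi+w_2\sin\phi}\,d\phi .$$

Its Hessian is the covariance matrix of a random unit vector with positive density on the circle. Therefore

$$0\prec\nabla^2\Phi\preceq I,\qquad|\nabla\Phi(w)|\le|w|,\qquad0\le\Phi(w)\le|w|. \tag{9}$$

**Step 1: absorbing a shift at one time scale.** For $h\in\ell^2(\mathbb Z)$, put $\Delta h(i)=h(i+1)-h(i)$ and

$$\|h\|_L^2=\|h\|^2+L^2\|\Delta h\|^2.$$

Call $F$ *admissible* if it is a smooth function of finitely many coordinates of a sequence, and $F$ and its gradient grow at most exponentially. Write $\partial_hF=\sum_ih(i)\partial_iF$.

**Lemma 7.** *Let $W_1,\dots,W_m$ be independent sequences of scale $L\ge1$, let $0<\sigma\le1$, and put $G(i)=\sum_l\Phi(\sigma W_l(i))$. For each $h\in\ell^2$ there are a random variable $S$ and a random sequence $h'$, both functions of the $W_l$ and linear in $h$, such that*

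$$E\,\partial_hF(G)=E\{F(G)S\}+E\,\partial_{h'}F(G) \tag{10}$$

*for every admissible $F$. Moreover, with $C_0$ depending only on $f$,*

$$ES^2\le\frac{C_0\|h\|^2}{m\sigma^4L},\qquad E\|h'\|_L^2\le C_0\Big(\frac{\|h\|^2}m+L^2\|\Delta h\|^2\Big). \tag{11}$$

*Proof.* On $[-\pi,\pi]$, convolution with $\rho_L$ has Fourier multiplier $2\pi Lf(Lx)$, and convolution with $\rho_L^2$ has multiplier $2\pi L(f*f)(Lx)$. Both are at most $CL$. The second is at least $cL$ on $|x|\le1/L$.

Let $h^\circ$ be the projection of $h$ on that frequency band. Outside the band the multiplier of $\Delta$ has modulus at least $2/(\pi L)$, so

$$\|h-h^\circ\|_L^2\le CL^2\|\Delta h\|^2. \tag{12}$$

Put $\tau=E\operatorname{tr}\nabla^2\Phi(\sigma W_1(0))$. This is positive and continuous in $\sigma\in[0,1]$, hence bounded below. We can therefore solve

$$m\sigma^2\tau\,(\rho_L^2*g)=h^\circ\qquad\text{with}\qquad\|g\|\le\frac{C\|h\|}{m\sigma^2L}.$$

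Define

$$S=\sum_{l,k}g(k)\{|W_l(k)|^2-2\},\qquad V_l=\rho_L*(gW_l),\qquad H_l(i)=\sigma\langle\nabla\Phi(\sigma W_l(i)),V_l(i)\rangle,$$

and let $H=\sum_lH_l$ and $h'=h-H$. The series for $S$ converges in mean square, and

$$ES^2=4m\langle g,\rho_L^2*g\rangle\le CmL\|g\|^2.$$

This is the first bound in (11).

Gaussian integration by parts gives

$$E[F(G)\{|W_l(k)|^2-2\}]=\sigma\sum_i\rho_L(i-k)\,E\{\langle\nabla\Phi(\sigma W_l(i)),W_l(k)\rangle\,\partial_iF(G)\}.$$

Multiplying by $g(k)$ and summing over $k$ and $l$ yields $E\{F(G)S\}=E\,\partial_HF(G)$, which is (10). Another integration by parts gives

$$E\langle\nabla\Phi(\sigma W_l(i)),W_l(k)\rangle=\sigma\tau\rho_L(i-k).$$

Consequently $EH=h^\circ$.

It remains to bound $H-EH$. By (9),

$$|H_l(i)|\le\sigma^2|W_l(i)||V_l(i)|,$$

$$|\Delta H_l(i)|\le\sigma^2\{|\Delta W_l(i)||V_l(i+1)|+|W_l(i)||\Delta V_l(i)|\}.$$

Centered Gaussian vectors satisfy $E(|Z|^2|Z'|^2)\le3E|Z|^2E|Z'|^2$. Also $E|\Delta W_l(i)|^2\le2/L^2$. Finally $\|\Delta V_l\|\le\|V_l\|/L$, since the frequencies of $V_l$ lie in $|x|\le1/L$. The $H_l$ are independent and identically distributed, so

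$$E\|H-EH\|_L^2\le mE\|H_1\|_L^2\le Cm\sigma^4E\|V_1\|^2\le Cm\sigma^4L^2\|g\|^2\le\frac{C\|h\|^2}m.$$

Together with (12), this proves the second bound in (11). ∎

**Step 2: the prior.** We will pass the remainder $h'$ to successively finer time scales, in the spirit of Nash's (1956) iteration. Fix an integer $\nu\ge\max(2,C_0^4)$, and let $J$ be the least integer with $\nu^J\ge n$. For $0<\varepsilon\le1$, put

$$m=\nu^2,\qquad L_j=\nu^{J-j},\qquad\sigma_j^2=\varepsilon\nu^{-j/4}.$$

Use the field

$$Y_{a+ri}(u)=(-1)^i\sum_{j=1}^J\sum_{l=1}^m\sigma_j\langle\zeta_{jl}(u),W_{ajl}(i)\rangle, \tag{13}$$

where the $W_{ajl}$ are independent sequences of scales $L_j\le n$. Then $v\le C\varepsilon$ and $\sum_{j,l}\sigma_j\le C\sqrt\varepsilon$.

Fix a smooth function $\chi$ that equals one on $[0,1]^D$ and is supported in $(-1/2,3/2)^D$. For an integer $K\ge1$, take $\zeta_{jl}=(\cos\phi_{jl},\sin\phi_{jl})$ with

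$$\phi_{jl}(u)=\sum_{z\in\mathbb Z^D}\xi_{jlz}\,\chi(Ku-z).$$

Under the prior, the $\xi_{jlz}$ are independent and uniform on $[0,2\pi]$. This construction has three properties.

* For each fixed $\xi$, the field (13) is of the form (6), with $CK$-Lipschitz directions.
* For each $u$, the $\zeta_{jl}(u)$ are independent and uniform on the circle, because one of the coefficients $\chi(Ku-z)$ equals one.
* The restrictions of the directions to the cubes $(z+[0,1]^D)/K$ are independent as $z$ ranges over a residue class modulo $3\mathbb Z^D$.

By the second property, for $t=a+ri$,

$$E_\xi\,e^{Y_t(u)-v/2}=\Gamma_t:=e^{G_t-v/2},\qquad G_t=\sum_{j,l}\Phi(\sigma_jW_{ajl}(i)). \tag{14}$$

Jensen's inequality gives $E\Gamma_t^2\le e^v\le C$.

Let $\lambda_t^\delta$ be the mean intensity when $\vartheta$ is moved from the center of the parameter ball by $\delta$ in the first coordinate of $\eta$. We take $\delta\ge0$ no larger than the radius. Let $P_\delta$ be the law of the data under (13), averaged over $\xi$. Let $\bar P_\delta$ be their law when the random intensities are $\lambda_t^\delta(u)\Gamma_t$. We write TV for total variation distance.

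**Step 3: the averaged factor hides the trend.**

**Lemma 8.** $\operatorname{TV}(\bar P_0,\bar P_\delta)\le C\delta/\varepsilon$.

*Proof.* Fix an event $A$. Let $F(y)$ be its probability under independent Poisson processes with intensities $\lambda_t^\delta e^{y_t-v/2}$, $t\le n$. Then $0\le F\le1$. The score for $y_t$ is the centered count at time $t$, so the Cauchy–Schwarz inequality gives

$$|\partial_hF(y)|\le C\|h\|\max_{t\le n}e^{(y_t-v/2)/2}. \tag{15}$$

In particular $F$ is admissible, and

$$\frac d{d\delta}\bar P_\delta(A)=E\sum_{t\le n}b_1(t)\,\partial_tF(G).$$

Consider one residue class $t=a+ri$, indexed by $i$. Its contribution is $b_1(a)E\,\partial_{h_0}F(G)$ for any sequence $h_0$ that equals one at the observed indices. Take $h_0=1$ on $[0,L_0]$, zero outside $[-L_0,2L_0]$, and linear in between. Then $\|h_0\|_{L_0}^2\le CL_0$.

For $j=1,\dots,J$, apply Lemma 7 to $h_{j-1}$ and the sequences $W_{aj1},\dots,W_{ajm}$, conditionally on all the other sequences. Call the outputs $S_j$ and $h_j$. This is legitimate because $h_{j-1}$ depends only on earlier scales, while the other sequences merely translate the argument of $F$. We obtain

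$$E\,\partial_{h_0}F(G)=\sum_{j=1}^JE\{F(G)S_j\}+E\,\partial_{h_J}F(G). \tag{16}$$

Since $m=\nu^2$ and $L_j=L_{j-1}/\nu$, the second bound in (11) gives

$$E\|h_j\|_{L_j}^2\le C_0\nu^{-2}E\|h_{j-1}\|_{L_{j-1}}^2\le\nu^{-7/4}E\|h_{j-1}\|_{L_{j-1}}^2.$$

Hence $E\|h_j\|^2\le CL_0\nu^{-7j/4}$. The first bound in (11) now gives

$$ES_j^2\le\frac{CL_0\nu^{-7j/4}}{\varepsilon^2\nu^{-j/2}L_0\nu^{-j}}=C\varepsilon^{-2}\nu^{-j/4}.$$

The sum in (16) is therefore at most $C/\varepsilon$ in absolute value.

For the last term, $E\|h_J\|^2\le Cn^{-3/4}$. By (15),

$$|E\,\partial_{h_J}F(G)|\le C(E\|h_J\|^2)^{1/2}\Big(\sum_{t\le n}E\Gamma_t^2\Big)^{1/4}\le Cn^{-1/8}.$$

Summing over $a$ and integrating in $\delta$ proves the lemma. ∎

**Step 4: the points hide the directions.**

**Lemma 9.** $\operatorname{TV}(P_\delta,\bar P_\delta)\le Cn\varepsilon K^{-D/2}$.

*Proof.* Condition on all the sequences $W$. Put $f_t(u)=e^{Y_t(u)-G_t}$, which has $\xi$-mean one by (14). Let $f_t'$ be defined from an independent copy $\xi'$ of $\xi$. By (1), the $\chi^2$ divergence between the two conditional laws satisfies

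$$1+\chi^2=E_{\xi,\xi'}\exp\sum_QS_Q,\qquad S_Q=\sum_{t\le n}\int_Q\lambda_t^\delta\Gamma_t(f_t-1)(f_t'-1),$$

where $Q$ ranges over the $K^D$ cubes. Each $S_Q$ has mean zero.

For $t=a+ri$, put $w_t=\sum_{j,l}\sigma_j|W_{ajl}(i)|$. By (9), $\Gamma_t\le e^{w_t}$ and $|f_t-1|\le2w_te^{2w_t}$. Thus

$$|S_Q|\le\Omega K^{-D},\qquad\Omega=C\sum_{t\le n}w_t^2e^{5w_t}.$$

Split the cubes into their $3^D$ residue classes. Hölder's inequality across classes, followed by independence and Hoeffding's lemma within each class, gives

$$1+\chi^2\le\exp(3^D\Omega^2K^{-D}/2).$$

The conditional total variation distance is thus at most $\min(1,\sqrt{\chi^2})\le C\Omega K^{-D/2}$.

Each $w_t$ is at most $C\sqrt\varepsilon$ times a convex combination of norms of standard Gaussian vectors in $\mathbb R^2$. Since $w^2e^{5w}$ is increasing and convex on $[0,\infty)$, we get $E\Omega\le Cn\varepsilon$. Averaging over $W$ finishes the proof. ∎

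**Step 5: conclusion.** Take

$$\varepsilon=c_1n^{-\max(\alpha,\kappa)},\qquad K=\lceil(C_1n\varepsilon)^{2/D}\rceil,\qquad\delta=c_2\varepsilon.$$

Choose $C_1$ large and $c_2$ small, so that the bounds in Lemmas 8 and 9 are at most $1/9$. Then $\operatorname{TV}(P_0,P_\delta)\le1/3$.

Since $n\varepsilon\to\infty$, for large $n$ and $c_1\le1$ we have

$$vn^\alpha\le Cc_1,\qquad vK^{2s}\le C\varepsilon(n\varepsilon)^{4s/D}=C(\varepsilon n^\kappa)^{1+4s/D}\le Cc_1.$$

For small $c_1$, Lemma 6 places every model in both mixtures in $\mathcal M_{\rm gap}$.

The two values of $\eta$ are at distance $\delta$. For any estimator, the probabilities under $P_0$ and $P_\delta$ of an error of at least $\delta/2$ therefore sum to at least $2/3$. One of them is at least $1/3$, and it is an average of error probabilities over $\mathcal M_{\rm gap}$. ∎

### S4 Proof of Theorem 3

We verify (5) with

$$\delta_n=K^{-2s}+\Big(\frac{K^D}{nL}\Big)^{1/2}+L^{1/2-\alpha}n^{-1/2}+L^{-3\alpha/2}. \tag{17}$$

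For the stated $K$ and $L$, the first two terms are $O\{(nL)^{-\kappa/2}\}$, so $\delta_n=O(n^{-\alpha'})$.

Fix $a$, and write $y_i=Y_{t_i}$ and $U_i=e^{y_i-v/2}-1$. A subscript $I$ denotes the average over a block, and a bar denotes the average over all $N\asymp n$ indices. Let $\langle\cdot\rangle_Q$ be the spatial average over $Q$, and let "avg" be the average over $l$ and $Q$. Put $\omega=\lambda_a/\hat\lambda_a-1$. By Theorem 1, $\|\omega\|_\infty=O_P(n^{-\alpha})$, so we may work on the event $\|\omega\|_\infty\le1/2$.

**Poisson noise.** Condition on all the intensities and on the first $n_0$ observations. The $Z_{I,Q}$ are then independent, with means

$$z_{I,Q}=\langle\omega+U_I+\omega U_I\rangle_Q$$

and variances at most $C(K^D/L)\langle1+U_I\rangle_Q$. For independent $Z,Z'$ with means $z,z'$ and variances $w,w'$,

$$\operatorname{var}(Z+Z'-ZZ')=ww'+w(1-z')^2+w'(1-z)^2.$$

Each moment of $U_i(u)$ is uniformly bounded. So the expected conditional variance of $\tilde T_a$, on our event, is at most

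$$\frac C{BK^D}\Big(\frac{K^{2D}}{L^2}+\frac{K^D}L\Big)\le C\Big(\frac{K^D}{nL}+\frac1n\Big).$$

Also $\log\hat\lambda_a+\omega=\log\lambda_a+O(\omega^2)$. By (2) and B1, $E\bar U(u)^2\le Cn^{-\alpha}$, so $\int\omega\bar U=O_P(n^{-3\alpha/2})$. Therefore

$$\tilde T_a=\int\log\lambda_a+\int\bar U-\frac12\operatorname{avg}z_{I_l,Q}z_{I_l',Q}+O_P(\delta_n). \tag{18}$$

**Higher Hermite terms.** By (2) and B1, uniformly in $u$,

$$Ey_I^2+EU_I^2\le CL^{-\alpha},\qquad E(U_I-y_I)^2\le CL^{-2\alpha}.$$

Averaged over blocks and cubes, $\langle y_I\rangle_Q^2$ is thus $O_P(L^{-\alpha})$, and $(z_{I,Q}-\langle y_I\rangle_Q)^2$ is $O_P(L^{-2\alpha})$. By Cauchy–Schwarz, replacing each $z_{I,Q}$ in (18) by $\langle y_I\rangle_Q$ costs $O_P(L^{-3\alpha/2})$.

Splitting the following sum at $k=L$, we also have

$$E\Big\{\bar U-\bar y-\frac{\overline{y^2}-v}2\Big\}^2\le\frac CN\sum_{k<N}(1+k)^{-3\alpha}\le C\Big(\frac{L^{1-2\alpha}}n+L^{-3\alpha}\Big).$$

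By B3, the nonnegative variable $\langle y_i^2\rangle_Q-\langle y_i\rangle_Q^2$ has mean at most $CK^{-2s}$. Substituting in (18) gives

$$\tilde T_a=\int\Big(\log\lambda_a-\frac v2+\bar y\Big)+\frac12\operatorname{avg}\Psi_{l,Q}+O_P(\delta_n), \tag{19}$$

where

$$\Psi_{l,Q}=\frac1{2L}\sum_{i\in I_l\cup I_l'}\langle y_i\rangle_Q^2-\langle y_{I_l}\rangle_Q\langle y_{I_l'}\rangle_Q.$$

**Cancellation of the long memory.** Fix $Q$, and let $g_k$ be the autocovariance of $\langle y_i\rangle_Q$. Assumption B1 gives $|g_k|\le C(1+k)^{-\alpha}$. Since

$$\gamma_{k+2r}-\gamma_k=(\gamma_{k+r}+\gamma_{k+2r})-(\gamma_k+\gamma_{k+r}),$$

assumption B4 gives $|g_{k+1}-g_k|\le C(1+k)^{-1-\alpha}$. The first bound implies that both terms of $\Psi_{l,Q}$ have variance at most $CL^{-2\alpha}$.

Now $\Psi_{l,Q}$ is a Gaussian quadratic form. Its symmetric matrix $A$ has diagonal entries $1/(2L)$, entries $-1/(2L^2)$ between opposite blocks, and zeros elsewhere. Its rows sum to zero, and its absolute entries sum to 2. If $\Sigma$ is the cross-covariance matrix of the block pairs $l$ and $l'$, then

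$$\operatorname{cov}(\Psi_{l,Q},\Psi_{l',Q})=2\operatorname{tr}(A\Sigma A\Sigma^T).$$

This is unchanged when a common constant is subtracted from the entries of $\Sigma$. For $|l-l'|\ge2$, those entries differ from one another by at most $CL^{-\alpha}|l-l'|^{-1-\alpha}$. The covariance is then at most $CL^{-2\alpha}|l-l'|^{-2-2\alpha}$ in absolute value. Summing over $l,l'$ and applying Minkowski's inequality over $Q$,

$$\operatorname{var}(\operatorname{avg}\Psi_{l,Q})\le CL^{-2\alpha}/B\le CL^{1-2\alpha}/n.$$

By stationarity, the mean of $\operatorname{avg}\Psi_{l,Q}$ does not depend on $a$. It is absorbed, along with $\int v$, into the intercepts in (5). Finally, averaging (19) over $a$ and $a+r$ turns $\int\bar y$ into an average over $2N$ consecutive members of one residue class modulo $r$. This is $O_P(n^{-1/2})$ by B2. Hence (5) holds with (17). ∎

### S5 Proof of Theorem 5

Fix $a$. Let $h_p$ be the average of $\mathsf H_p(Y_{a+ri})$ over the indices used in $A_{ak}$. The $k$th factorial moment of a Poisson variable is the $k$th power of its mean. So, for $k\le m$,

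$$A_{ak}=\Big(\int\lambda_a\Big)^ke^{(k^2-k)v/2}\Big(1+\sum_{p\ge1}k^ph_p\Big)+O_P(n^{-1/2}).$$

Since $(m+1)\alpha>1$, (2) and B1 show that the sum over $p>m$ is $O_P(n^{-1/2})$. They also give $h_p=O_P(\epsilon^p)$ for $p\le m$, where $\epsilon=n^{-1/(2m+2)}$. Expanding the logarithm through order $\epsilon^m$ yields

$$\log A_{ak}=\Pi(k)+O_P(n^{-1/2}),$$

where $\Pi$ is a random polynomial of degree at most $m$ (note that $m\ge2$). It satisfies

$$\Pi(0)=0,\qquad\Pi'(0)=\log\int\lambda_a-\frac v2+h_1.$$

The polynomial $\Pi(k)/k$ has degree less than $m$, so its $m$th difference vanishes. This means that

$$\sum_{k=1}^m(-1)^{k-1}\binom mk\frac{\Pi(k)}k=\Pi'(0).$$

Finally, $h_1=O_P(n^{-1/2})$ by B2, and $\log\int\lambda_a-\eta^Tb(a)$ depends on $a$ only through $j(a)$. Thus (5) holds with $\delta_n=n^{-1/2}$. ∎

## References

Bickel, P.J., and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50** 381–393.

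Birgé, L., and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* **23** 11–29.

Davis, R.A., Dunsmuir, W.T.M., and Wang, Y. (2000). On autocorrelation in a Poisson regression model. *Biometrika* **87** 491–505.

Davis, R.A., and Wu, R. (2009). A negative binomial model for time series of counts. *Biometrika* **96** 735–749.

Edwards, S.F., and Anderson, P.W. (1975). Theory of spin glasses. *Journal of Physics F* **5** 965–974.

Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. arXiv:2605.21884.

Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. *Annals of Mathematical Statistics* **25** 252–272.

Ivanov, A.V., Leonenko, N., Ruiz-Medina, M.D., and Savich, I.N. (2013). Limit theorems for weighted nonlinear transformations of Gaussian stationary processes with singular spectra. *Annals of Probability* **41** 1088–1114.

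Lin, X., and Kang, H. (2024). Efficient, cross-fitting estimation of semiparametric spatial point processes. arXiv:2410.04359.

Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Annals of Mathematics* **63** 20–63.

Rosenblatt, M. (1981). Limit theorems for Fourier transforms of functionals of Gaussian sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **55** 123–132.

Wang, L., Brown, L.D., Cai, T.T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* **36** 646–664.

Yajima, Y. (1991). Asymptotic properties of the LSE in a regression model with long-memory stationary errors. *Annals of Statistics* **19** 158–177.
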